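# HOW MUCH MEMORY DOES A VECTOR LYAPUNOV FUNCTIONAL NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**
For a system with delay $r$, the vector small-gain theorem of Karafyllis and Jiang admits Lyapunov functionals that read only the last $\rho$ time units of the state. The cases $\rho=0$ and $\rho=r$ are the methods of Razumikhin and Krasovskii. We study the values in between. For time-invariant nonlinear systems with disturbances in a compact set, functionals of memory $\rho>0$ exist on every ball if and only if no nonzero bounded family of paths can sustain itself by exchanging pasts. The functionals can be taken global for homogeneous systems of degree one and for a class of dissipative systems. Every exponentially stable linear time-invariant system admits a memory $\rho<r$, but no fixed fraction of $r$ suffices for all of them. For $\dot x(t)=-ax(t)-bx(t-r)$ with $b>a\ge0$, zero memory never suffices, while every positive memory suffices below the Myshkis bound. At that bound the required memory jumps if $a>0$. If $a=0$ and $b=1$, a small memory $\rho$ certifies delays up to $3/2+\rho^{(1+o(1))/\rho}$ and no further.

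## 1. Introduction

Stability of a time-delay system is usually established in one of two ways [2,5]. A Krasovskii functional reads the whole state, and converse theorems show that this method loses nothing [2,7]. A Razumikhin function reads only the present value, and has to decrease only when it dominates its own past. Teel [12] identified the latter requirement as a small-gain condition. Karafyllis and Jiang [8, Theorem 4.4 and Corollary 4.5] then placed both methods in one statement. Each component of their vector Lyapunov functional reads a segment of its own length $r_i\in[0,r]$, and cyclic small-gain conditions control the rest of the state. The examples in [8] use $r_i=0$, and the converse theorems just cited concern $r_i=r$.

This paper asks what can be proved with the intermediate lengths. A functional of memory $\rho$ cannot distinguish two paths that have agreed for the last $\rho$ time units. It must therefore keep decreasing when one of them is driven by the past of the other. We call a bounded family of paths that sustains itself by such exchanges a *bundle*. Our main result shows that, on bounded sets, bundles are the only obstruction. When they are absent, a single time-invariant Lipschitz functional with a linear gain suffices.

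The characterization gives sharp answers for $\dot x(t)=-ax(t)-bx(t-r)$ with $b>a\ge 0$. The delay margin certified by a vanishingly short memory turns out to be the Myshkis bound, which equals $3/(2b)$ when $a=0$. This bound is known as the sharp margin for *time-varying* delays [6,10,13]. Here it appears for a constant delay, as a limit of the method. If $a>0$, all sufficiently short positive memories certify exactly the same delays. If $a=0$, they improve on the bound, but by less than any power of the memory.

The closest earlier work goes in other directions. Myshkis [11] discusses refinements of Razumikhin's method that exploit the fact that the past is itself a solution. Gielen, Lazar and Raković [4] make Razumikhin-type conditions necessary for delay difference equations by lengthening the horizon. In the present setting the horizon remains $r$, and the conditions are imposed on all continuous histories. In discrete time, invariant sets intermediate between those of Razumikhin and Krasovskii type have been studied through set factorization [9]. We know of no earlier converse theorem or lower bound for the lengths $0<r_i<r$. Two of our tools are classical: obtaining robustness from compactness [1,3], and comparison with the solution whose history is constant [6,10,13].

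Section 2 introduces bundles. Section 3 recalls the conditions of [8] and states the main result (Theorem 3.2). Section 4 gives global versions, and Section 5 treats the scalar equation. Section 6 concludes. The longer proofs are in the Appendix.

**Notations**

- $C_\rho:=C^0([-\rho,0];\Re^n)$, with the maximum norm $\|\cdot\|$, and $C_0:=\Re^n$. By $T_\rho(t)z\in C_\rho$ we denote the map $\theta\mapsto z(t+\theta)$. The *windows* of $x\in C_r$ are the segments $T_\rho(\theta)x$, $\theta\in[\rho-r,0]$.
- $N_1$ is the class of continuous non-decreasing functions $\Re_+\to\Re_+$ that vanish at zero, and $K_\infty$ consists of its strictly increasing unbounded members. $K^+$ is the class of positive continuous functions on $\Re_+$.
- Vector inequalities and $MAX$ are componentwise, $\mathbf 1=(1,\dots,1)'$, and $\mathrm{co}$ denotes the convex hull.
- For $w\in C_\rho$, $E_h(w;v)\in C_\rho$ is the final segment of the function obtained by continuing $w$ for time $h$ with slope $v$. For a functional $Q$ we set
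$$Q^0(t,w;v):=\limsup_{h\to0^+}h^{-1}\big(Q(t+h,E_h(w;v))-Q(t,w)\big).$$
The argument $t$ is omitted for time-invariant functionals.

## 2. Bundles of Paths with Exchangeable Pasts

Consider the system

$$\dot x(t)=f(T_r(t)x,d(t)),\qquad x(t)\in\Re^n,\ d(t)\in D,\tag{2.1}$$

where $r>0$. The following hypothesis is assumed throughout.

**(S)** The set $D\subset\Re^l$ is non-empty and compact, $f:C_r\times D\to\Re^n$ is continuous, and $|f(x,d)|\le\alpha(\|x\|)$ for some $\alpha\in K_\infty$.

**Definition 2.1:** *Let $0<\rho\le r$. A **$\rho$-bundle** is a non-empty, uniformly bounded set $\mathcal F$ of Lipschitz functions $(-\infty,0]\to\Re^n$ such that every $z\in\mathcal F$ satisfies $z(t+\cdot)\in\mathcal F$ for all $t\le0$, and*

$$\dot z(t)\in\mathrm{co}\{f(T_r(0)y,d):\ y\in\mathcal F,\ T_\rho(0)y=T_\rho(t)z,\ d\in D\}\quad\text{for almost all }t\le0.\tag{2.2}$$

*A member $y$ with $T_\rho(0)y=T_\rho(t)z$ is a **donor** for $z$ at time $t$. The **amplitude** of $\mathcal F$ is $\sup_{z\in\mathcal F}|z(0)|$. The bundle $\{0\}$ is called **trivial**.*

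The members of a bundle of amplitude $A$ have Lipschitz constant $\alpha(A)$. The next lemma is a form of the convergence theorem for differential inclusions [1].

**Lemma 2.2:** *Let $y_j\to y$ locally uniformly on $(-\infty,0]$, where the $y_j$ have a common Lipschitz constant. For almost all $t$, $\dot y(t)$ lies in the convex hull of the cluster points of the sequence $\dot y_j(t)$.*

**Proof:** For $p\in\mathbb Q^n$ and a bounded interval $I$, Fatou's lemma gives $\int_Ip'\dot y\le\int_I\limsup_j p'\dot y_j$. Hence, for almost all $t$, we have $p'\dot y(t)\le\limsup_jp'\dot y_j(t)$ for all such $p$. The set of cluster points is compact, so the separation theorem completes the proof. ◁

**Proposition 2.3:** *Let $0<\rho_j\uparrow\rho\le r$. If for every $j$ there is a $\rho_j$-bundle $\mathcal F_j$ of amplitude $1$, then there is a nontrivial $\rho$-bundle.*

**Proof:** Let $\mathcal F$ consist of all locally uniform limits of sequences $z_k\in\mathcal F_{j_k}$ with $j_k\to\infty$. This set is bounded and closed under backward shifts. By the Arzelà–Ascoli theorem it contains a nonzero function.

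Let $z_k\to z$ be such a sequence. For almost all $t$, every $\dot z_k(t)$ is a convex combination of $n+1$ vectors of the form appearing in (2.2). From any subsequence we can extract a further one along which the weights, disturbances and donors converge. The limits of the donors belong to $\mathcal F$ and agree with $z(t+\cdot)$ on $[-\rho,0]$. Thus every cluster point of $\dot z_k(t)$ belongs to the right-hand side of (2.2), and Lemma 2.2 applies. ◁

## 3. A Converse Theorem for Functionals of Prescribed Memory

### 3.A. Review of the Vector Lyapunov Conditions

**Definition 3.1:** *Let $0\le\rho\le r$ and $0<R\le+\infty$. Consider continuous functionals $Q_i:[r_i-r,+\infty)\times C_{r_i}\to\Re_+$ with $0\le r_i\le\rho$ $(i=1,\dots,k)$, and set*

$$V_i(t,x):=\max_{\theta\in[r_i-r,0]}Q_i(t+\theta,T_{r_i}(\theta)x).$$

*They form a **vector Lyapunov functional of memory $\rho$ on the ball of radius $R$** if there are $a_1,a_2\in K_\infty$, $\beta\in K^+$, $\gamma_{i,j}\in N_1$ and continuous positive definite functions $\omega_i$ such that the following hold for all $t\ge0$, $d\in D$ and $x\in C_r$ with $\|x\|\le R$.*

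**(L1)** *On bounded sets, $Q_i$ is Lipschitz in its second argument, uniformly in the first. For every Lipschitz function $z$, the map $s\mapsto Q_i(s,T_{r_i}(s)z)$ is locally Lipschitz.*

**(L2)** $a_1(\|x\|)\le\max_iV_i(t,x)\le a_2(\beta(t)\|x\|)$.

**(L3)** *With $w=T_{r_i}(0)x$, if $\max_j\gamma_{i,j}(V_j(t,x))\le Q_i(t,w)$, then $Q_i^0(t,w;f(x,d))\le-\omega_i(Q_i(t,w))$.*

**(L4)** $(\gamma_{i_1,i_2}\circ\dots\circ\gamma_{i_m,i_1})(s)<s$ *for all $s>0$, all $m\ge1$ and all distinct indices $i_1,\dots,i_m$.*

*If $R=+\infty$, the functional is called **global**.*

For $R=+\infty$ these are the Lyapunov conditions of [8, Corollary 4.5] in the absence of control inputs. Under the one-sided Lipschitz hypothesis on $f$ imposed there, they yield robust global asymptotic stability. The functionals in [8] are "almost Lipschitz on bounded sets", which implies (L1). Those constructed below are time-invariant and globally Lipschitz, so they belong to the class used in [8].

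Let $\Gamma_i(\xi):=\max_j\gamma_{i,j}(\xi_j)$ for $\xi\in\Re^k_+$. We use two consequences of (L4), proved in [8, Propositions 2.7 and 2.9]:

**(F1)** If $\xi\le\Gamma(\xi)$, then $\xi=0$.

**(F2)** For every $A\in\Re_+^k$, the set $\{\xi\in\Re_+^k:\xi\le MAX\{A,\Gamma(\xi)\}\}$ is bounded.

### 3.B. The Main Result

**Theorem 3.2:** *Consider system (2.1) under hypothesis (S), and let $0<\rho\le r$. The following statements are equivalent.*

**(i)** *Every $\rho$-bundle is trivial.*

**(ii)** *For every finite $R>0$ there is a vector Lyapunov functional of memory $\rho$ on the ball of radius $R$.*

**(iii)** *For every finite $R>0$ there are $a_1\in K_\infty$ and a functional $Q:C_\rho\to\Re_+$ with Lipschitz constant $1$, such that $a_1(\|w\|)\le Q(w)\le\|w\|$ on $C_\rho$ and*

$$\tfrac12V(x)\le Q(w)\ \Rightarrow\ Q^0(w;f(x,d))\le-Q(w)\tag{3.1}$$

*for all $\|x\|\le R$ and $d\in D$. Here $w=T_\rho(0)x$, and $V(x)$ is the maximum of $Q$ over the windows of $x$.*

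**Remark 3.3:** On bounded sets, therefore, additional components, nonlinear gains and time dependence cannot compensate for a lack of memory. The theorem also works as a test in both directions. One nontrivial bundle excludes every candidate functional, and an argument that excludes bundles produces a functional.

## 4. Global Functionals

### 4.A. Homogeneous Systems

We call (2.1) *homogeneous* if $f(\lambda x,d)=\lambda f(x,d)$ for all $\lambda\ge0$. Linear systems with uncertain coefficients or time-varying delays are examples.

**Theorem 4.1:** *Let (2.1) be homogeneous and let $0<\rho\le r$. A global vector Lyapunov functional of memory $\rho$ exists if and only if every $\rho$-bundle is trivial. In that case one can take a single time-invariant functional that is globally Lipschitz and positively homogeneous of degree one, with $a_1$, $\gamma_{1,1}$ and $\omega_1$ linear.*

**Corollary 4.2:** *For a homogeneous system, the set of $\rho\in(0,r]$ for which a global vector Lyapunov functional of memory $\rho$ exists is either empty or an interval $(\rho^*,r]$ with $0\le\rho^*<r$. The second alternative holds for every exponentially stable linear time-invariant system.*

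**Proof:** The set is closed upwards by Definition 3.1. Nontrivial bundles of a homogeneous system can be rescaled to amplitude $1$. By Theorem 4.1 and Proposition 2.3, the set therefore has no least element. For a linear time-invariant system, the members of an $r$-bundle are bounded solutions on $(-\infty,0]$. They vanish if the system is exponentially stable. ◁

We call $\rho^*$ the *critical memory* of the system.

### 4.B. Dissipative Systems

**Theorem 4.3:** *Suppose that there are $R_0,c>0$ and $\gamma_0\in(0,1)$ such that*

$$|x(0)|\ge\max\{R_0,\gamma_0\|x\|\}\ \Rightarrow\ x(0)'f(x,d)\le-c|x(0)|^2\quad\text{for all }d\in D.\tag{4.1}$$

*For $0<\rho\le r$, a global vector Lyapunov functional of memory $\rho$ exists if and only if every $\rho$-bundle is trivial.*

**Proof:** Necessity follows from Theorem 3.2. For sufficiency, take $Q$ from Theorem 3.2(iii) with $R=R_0+1$. Define

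$$Q_1:=\min\{Q,R+1\},\qquad Q_2(w):=\max\{|w(0)|-R_0,0\},$$

with $r_1=\rho$ and $r_2=0$. Choose the gains

$$\gamma_{1,1}(s)=s/2,\quad \gamma_{1,2}(s)=(R+1)s,\quad \gamma_{2,1}=0,\quad \gamma_{2,2}(s)=\gamma_0s.$$

Then (L1), (L2) and (L4) hold. The premise of (L3) for $i=1$ gives $V_2\le1$, that is, $\|x\|\le R$. The truncation in $Q_1$ is then inactive, and (3.1) applies. For $i=2$ there is nothing to prove if $|x(0)|<R_0$. Otherwise the premise gives $|x(0)|\ge\gamma_0\|x\|$, and (4.1) yields $Q_2^0\le-cQ_2$. ◁

After a linear change of coordinates, (4.1) holds whenever $f(x,d)=Ax(0)+g(x,d)$ with $A$ Hurwitz and $g$ bounded.

## 5. Application to Delayed Negative Feedback

Consider the equation

$$\dot x(t)=-ax(t)-bx(t-r),\qquad b>a\ge0.\tag{5.1}$$

It is exponentially stable if and only if $r<r_H:=\arccos(-a/b)/\sqrt{b^2-a^2}$ [5]. Its *Myshkis bound* is

$$r_M:=\frac3{2b}\quad(a=0),\qquad r_M:=-\frac1a\ln\Big(\frac ba\ln\frac{b^2+ab}{b^2+a^2}\Big)\quad(a>0).$$

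This is the sharp stability margin when the delay may vary with time in $[0,r]$; see [6] and [10, Section 1]. We verify in the Appendix that $r_M<r_H$. For $0<r<r_H$, let $\rho^*(r)$ denote the critical memory of (5.1).

**Theorem 5.1:** *The following statements hold for global vector Lyapunov functionals of (5.1).*

**(a)** *For no $r>0$ is there a functional of memory $0$.*

**(b)** *If $r<r_M$, there is a functional of every memory $\rho\in(0,r]$. This remains true if $x(t-r)$ is replaced by $x(t-d(t))$ with $d(t)\in[0,r]$.*

**(c)** *If $a>0$, there is $\rho_0=\rho_0(a,b)>0$ such that no functional of memory $\rho_0$ exists for any $r\ge r_M$. Thus $\rho^*$ jumps at $r_M$ from zero to a positive value.*

**(d)** *Let $a=0$ and $\eta\in(0,1)$. For all sufficiently small $\rho>0$ and all $r\ge\rho$, a functional of memory $\rho$*

$$\text{exists if }\ br\le\tfrac32+(b\rho)^{\frac{1+\eta}{b\rho}},\qquad\text{and does not exist if }\ br\ge\tfrac32+(b\rho)^{\frac{1-\eta}{b\rho}}.$$

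*Consequently $\rho^*(r_M)=0$, and*

$$b\rho^*(r)\sim\frac{\ln\ln(1/\varepsilon)}{\ln(1/\varepsilon)}\quad\text{as }\varepsilon=br-\tfrac32\downarrow0.$$

**(e)** *If $a>0$ and $r<r_H$, then $\rho^*(r)\ge r-\frac1a\ln\frac{b+a}{b-a}$.*

**Remark 5.2:** Fix $a>0$, take $r=r_H/2$ and let $b\downarrow a$. Then $r$ grows like $(b-a)^{-1/2}$, so (e) gives $\rho^*(r)/r\to1$. Hence the inequality $\rho^*<r$ in Corollary 4.2 cannot be improved to $\rho^*\le\lambda r$ with a universal $\lambda<1$, even for scalar equations.

**Remark 5.3:** The functional of Theorem 4.1 is globally Lipschitz. If an input $u$ is added to the right-hand side of (5.1), its derivative changes by at most a constant times $|u|$. Therefore the existence statements in (b) and (d) also provide the hypotheses of [8, Corollary 4.5] for input-to-state stability, with a linear gain.

## 6. Conclusions

The segment lengths in the vector small-gain theorem define a genuine hierarchy between the methods of Razumikhin and Krasovskii. On bounded sets, each positive level of the hierarchy is characterized by the absence of nontrivial bundles. For scalar delayed negative feedback, the lowest positive levels reach the Myshkis bound, and we have determined the behavior of the critical memory at that bound.

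The exact value of $\rho^*(r)$ between $r_M$ and $r_H$ remains open, as does a global version of Theorem 3.2 without homogeneity or dissipativity. Our functionals are defined through reachable sets, and their efficient computation is not addressed here.

## Appendix-Proofs

**Proof of Theorem 3.2:** The implication (iii) $\Rightarrow$ (ii) is immediate, with $k=1$ and $\gamma_{1,1}(s)=s/2$. Steps 1 and 2 prove (ii) $\Rightarrow$ (i). Steps 3 to 5 prove (i) $\Rightarrow$ (iii).

*Step 1: Convex combinations of velocities.* Fix $i$ and $t\ge0$. Let $x^1,\dots,x^m\in C_r$ have norm less than $R$ and the same final segment $w\in C_{r_i}$. Suppose that $Q_i(t,w)>\max_j\gamma_{i,j}(V_j(t,x^l))$ for every $l$. We claim that

$$Q_i^0(t,w;v)\le-\omega_i(Q_i(t,w))\tag{A.1}$$

for every convex combination $v=\sum\lambda_lv_l$ of vectors $v_l=f(x^l,d^l)$ with $d^l\in D$.

For $\tilde w$ near $w$, add to $x^l$ the function $\tilde w-w$, extended by a constant to the left. The resulting history satisfies the premise of (L3) at times $\tilde t\ge t$ near $t$. Moreover, $f$ is continuous, and $Q_i^0$ is Lipschitz in the velocity by (L1). Given $\varepsilon>0$, we therefore have

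$$Q_i^0(\tilde t,\tilde w;v_l)\le-\omega_i(Q_i(t,w))+\varepsilon$$

for all $l$ and all such $(\tilde t,\tilde w)$ sufficiently close to $(t,w)$.

Continue $w$ piecewise linearly for a short time $h$, using the slope $v_l$ for a total time $\lambda_lh$. By the bound on the Dini derivative, $Q_i$ changes by at most $h(\varepsilon-\omega_i(Q_i(t,w)))$. As the switching is refined, the final segment tends to $E_h(w;v)$. This proves (A.1).

*Step 2: Decay on a bundle.* Let $\mathcal F$ be a $\rho$-bundle, and choose $R$ greater than its amplitude. The functions

$$M_i(t):=\sup_{z\in\mathcal F}Q_i(t,T_{r_i}(0)z)$$

are locally bounded. By shift invariance, every $y\in\mathcal F$ satisfies

$$V_j(t,T_r(0)y)\le\sup\{M_j(s):t+r_j-r\le s\le t\}.\tag{A.2}$$

Let $0\le t_0<t$, and suppose that $M_j\le\bar M_j$ on $[t_0+r_j-r,t]$ for all $j$. For $z\in\mathcal F$ define $q(s):=Q_i(s,T_{r_i}(s-t)z)$. This function is Lipschitz on $[t_0,t]$, and $q(t_0)\le M_i(t_0)$. From (2.2), (A.1) and (A.2) we obtain, for almost all $s\in[t_0,t]$,

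$$q(s)>\Gamma_i(\bar M)\ \Rightarrow\ \dot q(s)\le-\omega_i(q(s)).\tag{A.3}$$

First take $t_0=0$ and $\bar M_j=\sup_{[r_j-r,t]}M_j$. Then (A.3) gives $\bar M\le MAX\{A,\Gamma(\bar M)\}$, where $A_j=\sup_{[r_j-r,0]}M_j$. By (F2), $M$ is bounded.

Next let $\mu:=\limsup_{t\to\infty}M(t)$, componentwise. Apply (A.3) with $\bar M=\mu+\mathbf1\varepsilon$ and $t_0$ large. The functions $q$ are uniformly bounded, and $\omega_i$ has a positive minimum on every compact subset of $(0,\infty)$. Hence $\mu\le\Gamma(\mu+\mathbf1\varepsilon)+\mathbf1\varepsilon$. Letting $\varepsilon\to0$ and using (F1), we get $\mu=0$. Now (A.2) and (L2) show that $\mathcal F$ is trivial.

*Step 3: Construction of $Q$.* Equip $C_\rho$ with the equivalent norm $|w|_*:=\max_\theta e^\theta|w(\theta)|$. For a set $\mathcal S\subseteq C_\rho\times[0,2R]$ containing $(0,0)$, define

$$Q_{\mathcal S}(w):=\inf\{\max\{\nu,|w-z|_*\}:(z,\nu)\in\mathcal S\}.$$

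A *move* leads from a pair $(z,\nu)$ to the pair $(E_h(z;v),se^{-h})$, where

$$v=f(x,d)+w(0)-z(0),\qquad w=T_\rho(0)x.$$

It is *permitted by $\mathcal S$* if the following conditions hold:

- $\|x\|\le R$, $d\in D$ and $0<h<\min\{1,\rho\}$;
- $\max\{\nu,|w-z|_*\}\le s\le2R$;
- $Q_{\mathcal S}\le2s$ on all windows of $x$;
- $|E_\tau(z;v)-w|_*\le2s$ for all $\tau\in[0,h]$.

A larger set permits more moves. Consequently, among the sets that contain $(0,0)$ and are closed under the moves they permit, there is a smallest one, namely their intersection. Denote it by $\mathcal S$ and put $Q:=Q_{\mathcal S}$.

By minimality, every $(z,\nu)\in\mathcal S$ is reached from $(0,0)$ by finitely many permitted moves. In particular, $z$ has Lipschitz constant $\alpha(R)+2R$, and $|z|_*\le5R$. The functional $Q$ has Lipschitz constant $1$ and satisfies

$$|w|_*-5R\le Q(w)\le|w|_*.\tag{A.4}$$

By the Arzelà–Ascoli theorem, we also have the following property:

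**(C)** Every sequence with $Q(w_j)\to0$ has a subsequence converging to a point of the compact set $Z:=\{Q=0\}$.

*Step 4: Implication (3.1) holds if $Q(w)>0$.* Assume its premise. Choose $h_0<\min\{1,\rho\}$ such that $|E_\tau(w;f(x,d))-w|_*\le Q(w)$ for $\tau\le h_0$. Given $s\in(Q(w),2R]$, choose $(z,\nu)\in\mathcal S$ with $\max\{\nu,|w-z|_*\}\le s$. Put $u=w-z$ and $v=f(x,d)+u(0)$. For $\tau\le h_0$,

$$|E_\tau(w;f(x,d))-E_\tau(z;v)|_*=|E_\tau(u;-u(0))|_*\le e^{-\tau}|u|_*\le e^{-\tau}s.$$

The first inequality follows from the weight in $|\cdot|_*$ on $[-\rho,-\tau]$, and from $0\le1-\sigma\le e^{-\sigma}$ for $\sigma\in[0,1]$ on $[-\tau,0]$.

The move is therefore permitted for every $h\in(0,h_0]$, and $Q(E_h(w;f(x,d)))\le se^{-h}$. Letting $s\downarrow Q(w)$ and then $h\downarrow0$ proves (3.1).

*Step 5: $Q$ is positive definite.* Let $\mathcal F$ be the set of all continuous functions $y$ with $T_\rho(t)y\in Z$ for every $t\le0$. These functions are uniformly bounded and Lipschitz. Define

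$$G(w):=\{f(x,d):V(x)=0,\ T_\rho(0)x=w,\ d\in D\}.$$

The set $\{V=0\}$ is compact, so $G$ has a compact graph.

**Claim:** *Every $w\in Z$ equals $T_\rho(0)y$ for some $y\in\mathcal F$ with $\dot y(t)\in\mathrm{co}\,G(T_\rho(t)y)$ almost everywhere.*

Choose $(z_j,\nu_j)\in\mathcal S$ with $z_j\to w$ and $\nu_j\to0$. The moves leading to $(z_j,\nu_j)$ define a piecewise linear function $y_j$ on $(-\infty,0]$, equal to zero before the first move, with $T_\rho(0)y_j=z_j$.

The move in progress at time $t$ has parameter $s\le\nu_je^{1-t}$, and shortening a permitted move leaves it permitted. Hence, for almost all $t$, there are $x_j\in C_r$ and $d_j\in D$ such that each of the quantities

$$Q(T_\rho(t)y_j),\quad V(x_j),\quad|T_\rho(0)x_j-T_\rho(t)y_j|_*,\quad|\dot y_j(t)-f(x_j,d_j)|$$

is at most $2\nu_je^{1-t}$. Before the first move we take $x_j=0$.

Pass to a subsequence along which $y_j\to y$ locally uniformly. Then $y\in\mathcal F$. Since $\rho>0$, finitely many windows cover $[-r,0]$, so (C) shows that the sequence $x_j$ is relatively compact. Thus every cluster point of $\dot y_j(t)$ belongs to $G(T_\rho(t)y)$. Lemma 2.2 proves the Claim.

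We deduce that $\mathcal F$ is a $\rho$-bundle. First, if $V(x)=0$, applying the Claim to the leftmost window of $x$ extends $x$ backwards to a member of $\mathcal F$. Second, let $z\in\mathcal F$ be differentiable at $t$, and apply the Claim to $w=T_\rho(t)z$. Upper semicontinuity of $G$ gives

$$\dot z(t)=\lim_{h\downarrow0}\frac1h\int_{-h}^0\dot y(s)\,ds\in\mathrm{co}\,G(w).$$

These two facts yield (2.2).

By (i), $\mathcal F$ is trivial, so the Claim gives $Z=\{0\}$. Property (C) and (A.4) now provide $a_1\in K_\infty$. Finally, if $Q(w)=0$, the premise of (3.1) forces $x=0$, and its conclusion holds. The proof is complete. ◁

**Proof of Theorem 4.1:** Necessity follows from Theorem 3.2. For sufficiency, take $\mathcal S$ and $Q$ as constructed above with $R=1$.

Fix $\lambda\in(0,1]$ and let $\mathcal S':=\{p\in\mathcal S:\lambda p\in\mathcal S\}$. Then $Q(\lambda w)\le\lambda Q_{\mathcal S'}(w)$. By homogeneity of $f$, a move permitted by $\mathcal S'$ becomes a move permitted by $\mathcal S$ when it is multiplied by $\lambda$. Thus $\mathcal S'$ is closed under the moves it permits, and $\mathcal S'=\mathcal S$. We conclude that

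$$Q(\lambda w)\le\lambda Q(w)\quad\text{for }0<\lambda\le1.\tag{A.5}$$

Put $s_0:=a_1(1/2)\le1/2$ and $\tilde Q(w):=\inf\{\lambda>0:Q(w/\lambda)\le s_0\}$. This functional is positively homogeneous, and $2\|w\|\le\tilde Q(w)\le\|w\|/s_0$. By (A.5), $\tilde Q(w)\le1$ if and only if $Q(w)\le s_0$.

If $\lambda>\tilde Q(w)$, then $Q(\tilde w/\lambda)\le s_0+\|\tilde w-w\|/\lambda$. Hence (A.5) gives $\tilde Q(\tilde w)\le\lambda+\|\tilde w-w\|/s_0$, so $\tilde Q$ is globally Lipschitz.

We verify (L3) with the gain $\gamma:=1-s_0$. By homogeneity we may assume that $\tilde Q(w)=1$, so that $Q(w)=s_0$. The premise gives $Q(\gamma\tilde w)\le s_0$ for every window $\tilde w$ of $x$. It follows that $\|\tilde w\|\le1$ and $Q(\tilde w)\le2s_0$. Thus (3.1) applies. With $c=s_0/2$ and $h$ small,

$$Q\big((1+ch)E_h(w;f(x,d))\big)\le s_0(1-h)+ch+o(h)<s_0.$$

Therefore $\tilde Q^0(w;f(x,d))\le-c$. ◁

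**Proof of Theorem 5.1:** By Theorem 4.1, for positive memory it suffices to decide whether a nontrivial bundle exists. We begin with two preparations.

*The extremal solution.* Let $\chi(t)=-1$ for $t\le0$ and $\dot\chi=b-a\chi$ for $t>0$. Define $t_0$ by $\chi(t_0)=-a/b$. Let $\varphi$ be the solution of (5.1) with $r=r_M$ that equals $-1$ for $t\le0$. Then

$$t_0<r_M,\qquad\varphi\text{ increases strictly from }-1\text{ to }1\text{ on }[0,r_M+t_0].\tag{A.6}$$

For $a=0$ we have $t_0=1/b$, and (A.6) follows by integrating twice. For $a>0$, rescale time so that $a=1$, and put $u:=(b-1)/(b^2+1)<1/(b+1)$. Then $t_0=\ln(1+u)$ and $e^{-r_M}=bt_0$. The estimate $bt_0e^{t_0}\le b(u+u^2/2)<1$ gives $t_0<r_M$. For $0\le s\le r_M$, the method of steps gives

$$\varphi(r_M+s)=-b^2+b(b+1)e^{-s}(1-t_0+s).$$

This expression increases until $s=t_0$, where it equals $1$. This proves (A.6).

Let $\tau:[-1,1]\to[0,r_M+t_0]$ be the inverse of $\varphi$, and let $\xi_1:=\varphi(r_M)$. We claim that

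$$\xi_1>0\quad\text{and}\quad\tau(-\xi_1)+t_0<r_M\qquad\text{if }a>0.\tag{A.7}$$

With $a=1$, we have $\xi_1=b-b(b+1)t_0>b-b(b+1)u>0$ and $e^{-\tau(-\xi_1)}=2b/(b+1)-bt_0$. The second inequality in (A.7) is therefore equivalent to $(2+u)\ln(1+u)<2/(b+1)$. It holds because

$$(2+u)\ln(1+u)\le2u+\frac{u^3}6,\qquad\frac2{b+1}-2u=\frac4{(b+1)(b^2+1)}>\frac{u^3}6.$$

*A test for bundles.* Consider a bounded family of Lipschitz functions that is closed under backward shifts and under $z\mapsto-z$. To verify (2.2), it suffices to find, for each member $z$ and almost every $t$, a donor $y$ with

$$\dot z(t)+az(t)\le-by(-r).\tag{A.8}$$

Indeed, the same statement for $-z$ supplies a donor with the opposite inequality. When checking (A.8) we shift $t$ to $0$, put $\xi:=z(-\rho)$, and obtain $y$ by modifying $z$ before time $-\rho$.

*Proof of (a).* Repeat Step 2 of the proof of Theorem 3.2, with $\mathcal F$ the set of constant functions with values in $[-1,1]$. For the constant $\xi$, replace the donor by a history $x$ with $\|x\|\le1$, $x(0)=\xi$ and $x(-r)=-a\xi/b$. This history produces zero velocity. It satisfies (A.2) because all $r_j=0$. Step 2 gives $M(t)\to0$, which contradicts (L2).

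*Proof of (e).* Take all Lipschitz functions with $|z|\le1$ and $|\dot z+az|\le b$. The function $\chi$ rises from $-1$ to $1$ in time $\frac1a\ln\frac{b+a}{b-a}$. Suppose that this time is at most $r-\rho$. Let $y$ rest at $-1$ and then follow $\chi$, arriving at $\xi$ at time $-\rho$. Then $y(-r)=-1$, and (A.8) holds.

*Proof of (b).* Suppose that $\mathcal F$ is a nontrivial $\rho$-bundle, for either the constant or the time-varying delay. We may assume that $\mathcal F=-\mathcal F$ and that the amplitude is $1$. For $\xi\in[-1,1)$ define

$$m(\xi):=\inf\{y(\theta):y\in\mathcal F,\ y(0)\ge\xi,\ -r\le\theta\le0\},\qquad g(\xi):=-a\xi-bm(\xi).$$

The function $g$ is non-increasing. By (2.2), every member satisfies $\dot z\le g(\xi)$ almost everywhere on $\{z\ge\xi\}$.

We have $g>0$. Otherwise $g(\xi_0)\le0$ for some $\xi_0\in(0,1)$, and every member with $y(0)>\xi_0$ is non-increasing on $(-\infty,0]$. For $\xi\in(\xi_0,1)$ we then get $m(\xi)\ge\xi$ and $g(\xi)<0$. A member with $y(0)\ge\xi$ would be unbounded, which is impossible.

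Put $J(\xi):=\int_{-a/b}^\xi d\zeta/g(\zeta)$ and $t_1:=\lim_{\xi\uparrow1}J(\xi)$. A member needs time at least $J(\zeta)-J(\xi)$ to rise from $\xi$ to $\zeta$. Hence $J(m(\xi))\ge J(\xi)-r$. Let $\psi$ be the inverse of $J$, extended by $-1$ to the left. Then $\psi(0)=-a/b$ and $\dot\psi=g(\psi)$ almost everywhere on $(J(-1),t_1)$. On this interval,

$$0<g(\psi(t))\le-a\psi(t)-b\psi(t-r).\tag{A.9}$$

Letting $t\uparrow t_1$ shows first that $t_1<\infty$, and then that $\psi(t_1-r)\le-a/b$. Thus $t_1\le r$. Since $\dot\psi\le b-a\psi$, we also have

$$\psi(t)\ge\chi(t+t_0)\quad\text{for }t\le0.\tag{A.10}$$

Now let $r<r_M$. On $(0,t_1)$, (A.9) and (A.10) give $\dot\psi+a\psi\le-b\chi(t+t_0-r_M)$. The function $\varphi(t+t_0)$ satisfies this relation with equality and has the same initial value. Hence $1\le\varphi(t_1+t_0)$, which contradicts (A.6). This proves (b).

The same comparison shows that $r_M<r_H$. For $r=r_H$, equation (5.1) has a sinusoidal solution of amplitude $1$ that rises from $-a/b$ at time $0$ to $1$ at time $r_H$. It satisfies (A.10), strictly for small $t<0$. If $r_H\le r_M$, we would obtain $1<\varphi(r_H+t_0)\le1$.

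*Proof of (c).* By (A.7), we can choose $c\in(0,\xi_1)$ and then $\rho>0$ so that

$$\tau(-c)+\tau(1)-\tau(c)+\rho\le r_M,\qquad\tau(c+(a+b)\rho)+\rho\le r_M.\tag{A.11}$$

Let $r\ge r_M$. Let $\mathcal F$ consist of all continuous, locally finite concatenations of the following pieces, where the last piece may be incomplete.

- A *free arc* is a Lipschitz arc with $|z|\le c$ and $|\dot z+az|\le b$.
- An *upper loop* follows $\varphi$ from $c$ up to some level $\zeta\le1$ (its outgoing part). It then follows $-\varphi$ from $\zeta$ down to $c$ (its returning part).
- A *lower loop* is the negative of an upper loop.

Every member satisfies $|z|\le1$ and $|\dot z+az|\le b$. Thus (A.8) holds for any donor with $y(-r)=-1$. A member can reach $-1$ along a lower loop and then rise along $\varphi$, with a rest of any length at any level in $[-c,c]$.

If time $-\rho$ lies on the returning part of a loop, replace that loop by the one that turns at level $\xi$ at time $-\rho$. We may therefore assume that $-\rho$ lies on a free arc or on an outgoing part.

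1. *Free arc.* Let $y$ leave $-1$ at time $-r$, rise to $\xi$, and rest there until time $-\rho$. This is possible because $\tau(c)\le r-\rho$.

2. *Lower loop.* Let $y$ leave $-1$ at time $-r$, rise to $-c$, rest, and enter the loop. This is possible by the first inequality in (A.11).

3. *Upper loop.* Let $y$ rise along $\varphi$ from $-1$, arriving at $\xi$ at time $-\rho$. If $\tau(\xi)+\rho<r$, insert a rest at $c$ so that $y(-r)=-1$. In either case $y(-r)=\varphi(\tau(\xi)+\rho-r)$. There are three possibilities.
   - Time $0$ lies on the same outgoing part. Then $\dot z(0)+az(0)=-b\varphi(\tau(\xi)+\rho-r_M)\le-by(-r)$.
   - Time $0$ lies on the returning part of this loop. Then $\dot z(0)+az(0)=-b\le-by(-r)$.
   - The loop ends before time $0$. Then $\xi\le c+(a+b)\rho$, and (A.11) gives $y(-r)=-1$.

Thus $\mathcal F$ is a nontrivial $\rho$-bundle, and (c) follows.

*Preparation for (d).* Rescale time so that $b=1$. For a number $\varepsilon>0$ to be chosen, put $\bar r:=3/2+\varepsilon$ and $P:=1+\varepsilon$. Define

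$$\sigma(\xi):=\bar r-\xi\quad(\xi\le\bar r-1),\qquad\sigma(\xi):=\sqrt{2(P-\xi)}\quad(\bar r-1\le\xi\le P).$$

This is the time needed to go from level $\xi$ to the peak $P$ along the solution with delay $\bar r$ and history $-1$. Note that $\sigma'=-1/\min\{1,\sigma\}$.

For a Lipschitz function $z\le1$, put $S:=\sigma\circ z$ and $\lambda:=1+\dot S$. We shall use the inequality

$$\dot z(t)\le S(t-\rho)-\rho.\tag{A.12}$$

Where $S(t)\le1$, we have $\dot z=S(1-\lambda)$, so (A.12) is equivalent to

$$S(t)\lambda(t)\ge\int_{t-\rho}^t\lambda(s)\,ds.\tag{A.13}$$

Suppose that $S(t)\le1$ and that (A.12) holds on $[t,t+\rho]$. Integrate it, using $z(t)=P-S(t)^2/2$ and $S(s)=S(t)+t-s-\int_s^t\lambda$. The result is

$$P-z(t+\rho)\ge\tfrac12(S(t)-\rho)^2+\int_{t-\rho}^t(s-t+\rho)\lambda(s)\,ds.\tag{A.14}$$

Equality in (A.12) gives equality in (A.13) and (A.14). From now on, $\rho$ is sufficiently small.

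*Proof of (d), existence.* Take $\varepsilon:=\rho^{(1+\eta)/\rho}$. By (b), we may assume that $3/2\le r\le\bar r$. Suppose that a nontrivial $\rho$-bundle exists, and retain the notation from the proof of (b).

We have $g\le1$. By (A.9) and (A.10), $g(\psi(t))\le\min\{1,\bar r-t\}$ for $0\le t<t_1\le\bar r$. Integrating over $[J(1/2),t_1]$ gives $\bar r-J(1/2)\ge1$, that is,

$$J(1/2)\le1/2+\varepsilon.\tag{A.15}$$

Integrating over $[0,t]$ gives $\sigma(\psi(t))\ge\bar r-t$. Hence $g\le\min\{1,\sigma\}$, and $\lambda\ge0$ along every member.

Every member also satisfies (A.12). Indeed, since $\lambda\ge0$, a donor for $z$ at time $t$ satisfies $\sigma(y(-r))\le S(t-\rho)+\bar r-\rho$. If $y(-r)\le\bar r-1$, this reads $-y(-r)\le S(t-\rho)-\rho$. If $y(-r)>\bar r-1$, the same inequality is obvious.

Put $\delta:=16\varepsilon/\rho^2$. We claim that every member satisfies

$$z(0)\ge P-\delta\ \Rightarrow\ z(s-r)\le1-\rho/2\quad\text{for all }s\in[0,\rho].\tag{A.16}$$

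Assume the premise. Then $S(t)\le\sqrt{2\delta}+|t|$ for $t\le0$. Let $I(\ell):=\int_{-\ell}^{-\rho}\lambda$. Applying (A.14) with $t=-\rho$ gives

$$|S(-\rho)-\rho|\le\sqrt{2\delta},\qquad I(3\rho/2)\le2\delta/\rho.$$

Fix $\kappa\in(0,1/4]$ with $1/(1-\kappa)<1+\eta$. For $3\rho/2\le\ell\le1-\rho/4$, integrate (A.13) over $[-\ell,-\ell+\kappa\rho]$, where $S\le1$. This yields

$$I(\ell)\ge\kappa\rho\,\big(I(\ell+(1-\kappa)\rho)-I(\ell)\big).$$

After at most $1/((1-\kappa)\rho)$ applications of this inequality, we obtain

$$I(1+\rho/2)\le\frac{2\delta}\rho\Big(1+\frac1{\kappa\rho}\Big)^{\frac1{(1-\kappa)\rho}}=o(\rho).$$

Therefore $S(-1-\rho/2)=1+\rho/2+o(\rho)$, and so $z(-1-\rho/2)=1/2-\rho/2+o(\rho)$. The error terms are uniform in $z$ and $r$. Since $|\dot z|\le1$, we get $z(s-r)\le1-\rho+o(\rho)$, which proves (A.16).

For a time $\rho$ after a member visits $[P-\delta,1]$, each of its donors contains that visit in its final window. By (A.16), the slope of the member is then at least $-1+\rho/2$. By symmetry, the slope is at most $1-\rho/2$ for a time $\rho$ after a visit to $[-1,-P+\delta]$.

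Consequently, if $y(\theta)\le-P+\delta$ for some $\theta\in[-r,-\rho]$, then

$$y(0)\le-P+\delta+\bar r-\rho^2/2<1/2-\rho^2/4.$$

The last bound is obvious if $\theta\in(-\rho,0]$. For $\xi\ge1/2-\rho^2/4$ we conclude that $g(\xi)\le P-\delta\le1-\delta/2$. Hence

$$J(1/2)\ge\frac12+\frac{\rho^2\delta}8=\frac12+2\varepsilon,$$

which contradicts (A.15).

*Proof of (d), nonexistence.* Take $\varepsilon:=\rho^{(1-\eta)/\rho}$ and let $r\ge\bar r$. In this part, $\varphi$ denotes the solution with delay $\bar r$ and history $-1$. During its rise, $\dot\varphi=\min\{1,\sigma(\varphi)\}$. Put $c:=1/2-3\rho$, and define $c'$ by $\sigma(c')=1-2\rho$. Then $1/2<c'<1/2+2\rho$.

We first construct an arc $p$ that starts slowly at $c'$ but still reaches $1$. Set

$$p(0)=c',\qquad\dot p=\tfrac12\ \text{ on }[0,\rho],\qquad\dot p(s)=\sigma(p(s-\rho))-\rho\ \text{ for }s>\rho.$$

Let $S$ and $\lambda$ correspond to $p$. On $[0,\rho]$ we have $0\le\lambda\le1/2$. Afterwards, equality holds in (A.13). This is a Volterra equation with a non-negative kernel, so $\lambda\ge0$.

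While $S\ge\rho$, the kernel has mass at most $1$. By Gronwall's inequality, $\lambda$ then never exceeds its supremum over an earlier interval of length $\rho$. Thus $S$ decreases at a rate in $[1/2,1]$ until it reaches $\rho$, at a time $s_*\in[1-3\rho,2]$.

Put $N:=\lfloor1/\rho\rfloor-2$ and $\Lambda_j:=\operatorname{ess\,sup}_{[j\rho,s_*]}\lambda$. On $[j\rho,(j+1)\rho]$ we have $S\ge(N-j-1)\rho$. It follows that

$$\Lambda_0\le\tfrac12,\qquad\Lambda_j\le\frac{\Lambda_{j-1}}{N-j-1}\quad(1\le j\le N-2).$$

In particular, $\int_0^{s_*}\lambda\le\rho/2+\rho\Lambda_1+2\Lambda_2\le\rho$, and hence $s_*\le1-2\rho$. The function $p$ continues to increase until time $s_*+\rho$. Since $s_*-\rho\ge(N-2)\rho$, equality in (A.14) and Stirling's formula give

$$P-p(s_*+\rho)\le\frac{\rho^2}{(N-2)!}<\varepsilon.$$

Thus $p$ reaches $1$ within time $1-\rho$, and we stop it there. Along this arc, $0<\dot p\le\sigma(p)\le1$. Moreover, $\dot p\ge1/2$ while $p\le c'+\rho$.

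Let $\mathcal F$ consist of all continuous, locally finite concatenations of the following pieces and their negatives. The last piece may be incomplete, and negatives of upper pieces are called lower pieces.

- A *free arc* satisfies $|z|\le c'$ and $|\dot z|\le1$, and $\frac{d}{dt}|z|\le1/2$ wherever $|z|>c$.
- An *upper loop* follows $p$ from $c'$ to some level $\zeta\le1$, and returns to $c'$ with slope $-1$.
- An *upper terminal arc* follows $\varphi$ from $c$ to some level $\zeta\in[c',1]$, and then follows $p$ from $\zeta$ to $1$. A terminal arc may occur only as the last piece.

A member can rise from $-1$ to a level $\zeta\in[-c',c']$ in time $1+\zeta+\max\{\zeta-c,0\}$, and can then rest there. We call this the *standard rise*.

We verify (A.8), which now reads $\dot z(0)\le-y(-r)$. As in (c), if time $-\rho$ lies on a loop, we may assume that it lies on the outgoing part.

1. *Time $-\rho$ lies on a free arc, and $\xi\le c+\rho$.* The standard rise to $\xi$ takes time at most $3/2-\rho$. Inserting a rest gives $y(-r)=-1$.

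2. *Time $-\rho$ lies on a lower loop.* The standard rise to $-c'$, followed by the outgoing part, takes time at most $(1-c')+(1-\rho)<3/2-\rho$. Again we can arrange that $y(-r)=-1$.

3. *Time $-\rho$ lies on a lower terminal arc.* Let $y$ equal $-c$ before that arc. Then $\dot z(0)\le0\le-y(-r)$.

4. *Times $-\rho$ and $0$ lie on the same upper terminal arc, or on the same outgoing part of an upper loop.* Let $y$ follow $\varphi$ from $-1$ to $\xi$, with a rest at $c$ if this is needed to obtain $y(-r)=-1$. The last piece of $y$ is a terminal arc, and
$$-y(-r)\ge\min\{1,\sigma(\xi)-\rho\}.$$
The right-hand side bounds $\dot z(0)$. On the $\varphi$-part it equals $\dot z(0)$. If $z(0)=p(s)$ on the $p$-part with $s\le\rho$, then $\dot z(0)=1/2\le\sigma(\xi)-\rho$. If $s>\rho$, then $\xi\le p(s-\rho)$, because $\varphi$ passes each level at least as fast as $p$. Hence $\dot z(0)=\sigma(p(s-\rho))-\rho\le\sigma(\xi)-\rho$.

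5. *Time $0$ lies on the returning part of the upper loop containing $-\rho$.* Then $\dot z(0)=-1$, and we take $y=z$.

6. *In the remaining cases*, either $-\rho$ lies on a free arc with $\xi>c+\rho$, or it lies on an upper loop that ends before time $0$. Then $c+\rho<\xi\le c'+\rho$, and $z>c$ on $[-\rho,0]$. No terminal arc starts in this interval, so $\dot z(0)\le1/2$. The standard rise to $\min\{\xi,c'\}$, followed if necessary by $p$ up to $\xi$, takes time at most $3/2+9\rho$. Inserting a rest if needed, we obtain $y(-r)\le-1+10\rho\le-1/2$.

Thus $\mathcal F$ is a nontrivial $\rho$-bundle, which proves the nonexistence statement.

Finally, the existence statement gives $\rho^*(r_M)=0$. Since $\eta$ is arbitrary, the two statements together give, for $b=1$,

$$\ln\frac1{r-3/2}\sim\frac1{\rho^*(r)}\ln\frac1{\rho^*(r)}\qquad\text{as }r\downarrow\tfrac32.$$

Inverting this relation and undoing the time scaling yields the asymptotic formula in (d). The proof is complete. ◁
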